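# Sharp thresholds for the global maximizer in two-class covariance-enhanced discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Summary

Covariance-enhanced discriminant analysis estimates class means and a precision matrix by maximizing a doubly penalized likelihood. The criterion is not concave, and its theory provides only a consistent local maximizer. We determine how far that theory extends to the global maximizer, for $n$ observations split equally between two Gaussian classes, with polynomially many variables $p$ and a well-conditioned covariance matrix.

Suppose that the mean differences are bounded in number and size, and that the precision matrix satisfies an irrepresentability condition on a graph of bounded degree. With penalties equal to large enough multiples of $(\log n/n)^{1/2}$, there is a transition at
$$p=n(\log\log n+2\log\log\log n)+O(n).$$
Below it, the global maximizer is consistent and attains the Bayes error. Above it, the error in the mean differences diverges and the misclassification rate tends to one half. If some mean difference and some edge weight are bounded away from zero, the smallest estimation error over all tuning parameters has order $p^{1/2}n^{-3/4}$ for $n\log n\ll p\ll n^{3/2}$, and no tuning gives consistency for larger $p$. In the low-dimensional regime of the existing theory, with the same usual penalties, a further transition occurs when the number of mean differences of constant size reaches order $(n\log n)^{1/2}$. One explicit construction accounts for all three failures.

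*Some key words:* Graphical lasso; Linear discriminant analysis; Nonconcave likelihood; Pairwise fusion; Phase transition.

## 1. Introduction

In classification from gene expression data, a variable may matter because its mean differs between classes or because it is correlated with a variable whose mean does. Xu et al. (2015) proposed to find both kinds by maximizing a Gaussian likelihood with one $l_1$ penalty on the mean differences and another on the precision matrix. They showed that a consistent local maximizer exists when the numbers of variables and edges are somewhat below the sample size. They also expected consistency to persist for $p>n$ when the mean differences are sparse. Two questions remain: (a) whether the actual maximizer of the criterion is consistent; and (b) how large $p$ may be.

Question (a) arises beyond discriminant analysis. For two classes, the criterion is the multivariate regression criterion of Rothman et al. (2010) with one binary covariate, and close relatives were studied by Yin & Li (2011) and Lee & Liu (2012). High-dimensional guarantees for such criteria concern local solutions, or alternating iterations from a good starting value (Lin et al., 2016). Städler et al. (2010) noted the lack of convexity and scale equivariance with a single response, and Li et al. (2020) reported that joint estimation did not improve on a two-stage method in a related model. Global and local maximizers are known to disagree for unbounded likelihoods (Kiefer & Wolfowitz, 1956), but the present criterion is bounded and attains its maximum.

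Regarding (b), there is no information-theoretic obstacle: when the discriminant direction has boundedly many nonzero entries, the Bayes error is attainable if $\log p=o(n)$ (Cai & Zhang, 2019). The graphical lasso can select the wrong graph (Meinshausen, 2008; Heinävaara et al., 2016), but behaves well under the irrepresentability condition of Ravikumar et al. (2011). One might therefore expect the joint estimator to tolerate very large $p$ on models where each of its two components does.

We show that it does not. With the usual tuning it breaks down at about $n\log\log n$ variables, even when the covariance matrix is the identity. Heavier penalties postpone the breakdown to $n^{3/2}$ variables at the price of a slower rate. The estimator can also fail with $p\ll n$ if too many variables are informative. The inconsistency results hold for every model in broad classes, and each threshold is matched by a positive result under the conditions stated below. We know of no earlier result that locates such a threshold for this family of criteria.

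To see the mechanism, suppose that the variables are independent and the two classes identical. A fit that correctly fuses all the means leaves the differences in sample means unexplained, which costs about $p/n$ in average deviance. Another fit gives one variable a large fictitious mean difference. The residual of that variable then reveals the class label. Every other variable can be regressed on this residual, which removes its sample mean difference. The regression coefficients are tiny because the residual is large, so the precision penalty hardly charges for them. The main cost is the logarithm of one inflated variance.

## 2. Methodology

### 2·1. Model and notation

We observe $n/2$ independent vectors from each of $N_p(\mu_1^*,\Sigma^*)$ and $N_p(\mu_2^*,\Sigma^*)$. Let $\Omega^*=(\Sigma^*)^{-1}$ and $\delta^*=\mu_1^*-\mu_2^*$. Let $a_n$ be the number of nonzero off-diagonal entries of $\Omega^*$, and $b_n$ the number of nonzero entries of $\delta^*$.

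We write $\|\cdot\|_q$ for the entrywise $l_q$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a set $\mathcal E$ of index pairs, $A_{\mathcal E}$ is the matrix $A$ with its entries outside $\mathcal E$ replaced by zero.

Let $S(\mu)$ be the average outer product of the residuals about candidate means $\mu_1,\mu_2$, and let $\delta=\mu_1-\mu_2$. The class probabilities are estimated by $1/2$, so up to a constant the criterion of Xu et al. (2015) is
$$Q_n(\mu,\Omega)=\tfrac12\log|\Omega|-\tfrac12{\rm tr}\{S(\mu)\Omega\}-\lambda_1\|\delta\|_1-\lambda_2\sum_{j\ne k}|\Omega_{jk}|,\qquad \Omega\succ0,\tag{1}$$
with $\lambda_1,\lambda_2>0$.

Let $\bar x_1,\bar x_2$ be the class sample means and $S$ the pooled within-class covariance matrix with divisor $n$. Put $\theta=\delta/2$ and $\bar\theta=(\bar x_1-\bar x_2)/2$. The best midpoint $(\mu_1+\mu_2)/2$ is the overall mean $\bar x$, and with this choice $-2Q_n$ equals
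$$L(\theta,\Omega)={\rm tr}(S\Omega)-\log|\Omega|+2\lambda_2\sum_{j\ne k}|\Omega_{jk}|+(\bar\theta-\theta)^{\rm T}\Omega(\bar\theta-\theta)+4\lambda_1\|\theta\|_1.\tag{2}$$
A global maximizer $(\hat\delta,\hat\Omega)$ of (1) exists almost surely; see §A·1. Ties may be broken by any measurable rule based on $(\bar\theta,S)$. We measure estimation error by
$${\rm err}(\delta,\Omega)=\|\delta-\delta^*\|_2+\|\Omega-\Omega^*\|,$$
and call an estimator consistent if its error tends to zero in probability.

The fitted rule assigns $x$ to class 1 when $(x-\bar x)^{\rm T}\hat\Omega\hat\delta>0$. Its conditional misclassification rate under equal class probabilities is $R_n$. The Bayes error is $R_{\rm OPT}=\Phi\{-(\delta^{*\rm T}\Omega^*\delta^*)^{1/2}/2\}$.

### 2·2. Moving the class label into the residuals

Take any $\Omega\succ0$ and $M\geqslant1$. Let $V$ be $\Omega$ without its first row and column, and let $v$ be $\bar\theta$ without its first entry. Define
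$$\theta'=(\bar\theta_1-M,0,\ldots,0)^{\rm T},\qquad
\Omega'=\begin{pmatrix}(1+v^{\rm T}Vv)/M^2&-v^{\rm T}V/M\\-Vv/M&V\end{pmatrix}.\tag{3}$$
This point fuses the means of every variable but the first, and changes only one row and column of $\Omega$. Its quadratic form is
$$x^{\rm T}\Omega'x=x_1^2/M^2+(x_{-1}-vx_1/M)^{\rm T}V(x_{-1}-vx_1/M).$$
Since $\bar\theta-\theta'=(M,v^{\rm T})^{\rm T}$, it follows that
$$\Omega'\succ0,\qquad|\Omega'|=|V|/M^2,\qquad(\bar\theta-\theta')^{\rm T}\Omega'(\bar\theta-\theta')=1.\tag{4}$$
Thus the lack-of-fit term for the means equals 1, whatever the data. In exchange, (2) acquires a term $\log M^2$, a fusion penalty of order $\lambda_1M$, and a precision penalty of order $\lambda_2\|Vv\|_1/M$. The thresholds below come from balancing these costs. The matching results show that no other fit does appreciably better.

## 3. Asymptotic properties

Let $\nu=(\log n/n)^{1/2}$. The constants $\kappa\geqslant1$ and $\alpha\in(0,1]$ do not depend on $n$.

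*Condition* 1. The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$, and $p\to\infty$ with $p\leqslant n^\kappa$.

*Condition* 2. We have $b_n\leqslant\kappa$ and $\|\delta^*\|_2\leqslant\kappa$.

*Condition* 3. There is a symmetric set $\mathcal E$ of index pairs, containing the diagonal and the support of $\Omega^*$ and having at most $\kappa$ pairs in each row, such that every symmetric $\Delta$ supported on $\mathcal E$ satisfies
$$\|(\Sigma^*\Delta\Sigma^*)_{\mathcal E^{\rm c}}\|_\infty\leqslant(1-\alpha)\|(\Sigma^*\Delta\Sigma^*)_{\mathcal E}\|_\infty.$$

*Condition* 4. We have $\min(\lambda_1,\lambda_2)\geqslant C_0\nu$ and $\max(\lambda_1,\lambda_2)=O(\nu)$, where $C_0$ is a large enough constant depending only on $\kappa$ and $\alpha$.

For graphs of bounded degree, Condition 3 follows from the irrepresentability condition of Ravikumar et al. (2011). It also holds, with $\alpha=1$, for every block-diagonal covariance matrix with blocks of size at most $\kappa$. This includes the covariance structures simulated by Xu et al. (2015). Condition 4 is the usual order of tuning.

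The first result requires no sparsity of $\Omega^*$.

**Theorem 1.** *Under Conditions 1 and 2, suppose that $p/n\to\infty$. For every $\epsilon\in(0,1)$ there are constants $c,C>0$ such that, with probability tending to 1, the following holds simultaneously for all tuning parameters satisfying*
$$p\geqslant(1+\epsilon)\,n\log(1+n\lambda_2^2)+C\lambda_1(n+n^{3/2}\lambda_2).\tag{5}$$
*Every point with ${\rm err}(\delta,\Omega)\leqslant c$ has $Q_n(\mu,\Omega)\leqslant\sup Q_n-cp/n$. In particular, every global maximizer has error greater than $c$.*

*Remark* 1. The proof applies unchanged to any entrywise penalties lying between zero and the two $l_1$ penalties, such as the smoothly clipped absolute deviation penalty (Fan & Li, 2001). If the penalty on each mean difference is bounded by a constant, the second term of (5) can be omitted. In that case inconsistency holds for all bounded $\lambda_2$ once $p\geqslant(1+\epsilon)n\log n$.

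Under Condition 4, Theorem 1 gives failure slightly above $n\log\log n$. The next result identifies the transition to within $O(n)$ and describes both sides of it. Put
$$p_0=n(\log\log n+2\log\log\log n).$$

**Theorem 2.** *Under Conditions 1–4, the following statements hold.*

(i) *The maximizer of* (1) *subject to $\|\delta-(\bar x_1-\bar x_2)\|_\infty\leqslant1$ has error $O_{\rm p}(\nu)$ and satisfies $R_n-R_{\rm OPT}\to0$ in probability. With probability tending to 1, it is a local maximizer of the unconstrained criterion.*

(ii) *If $(p-p_0)/n\to-\infty$, the global maximizer has error $O_{\rm p}(\nu)$ and satisfies $R_n-R_{\rm OPT}\to0$ in probability.*

(iii) *If $(p-p_0)/n\to+\infty$, the global maximizer satisfies $R_n\to1/2$ in probability. Moreover, for some $c>0$, with probability tending to 1,*
$$\|\hat\delta-\delta^*\|_\infty^2\geqslant c\log n/\log\log n.$$

The threshold depends neither on the model nor on the constants in the tuning parameters. Under these conditions, part (i) confirms the consistency anticipated by Xu et al. (2015) for a suitable local maximizer. Parts (ii) and (iii) show that for the global maximizer it extends only slightly past $p=n$. Beyond that point the rule suffers from noise accumulation, as unregularized rules do (Fan & Fan, 2008), although both penalties have their usual size.

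Next, we return to the regime of Theorem 1 of Xu et al. (2015) and let the number of mean differences grow. Irrepresentability is not needed.

**Theorem 3.** *Under Conditions 1 and 4, suppose that $(p+a_n)\nu^2\to0$, that $b_n\to\infty$, and that the nonzero $|\delta_j^*|$ lie in $[1/\kappa,\kappa]$. Let $T_n=2\lambda_1\|\delta^*\|_1/\log b_n$. Then the global maximizer has the following properties.*

(i) *If $\limsup T_n<1$, then $\|\hat\delta-\delta^*\|_2^2+\|\hat\Omega-\Omega^*\|_{\rm F}^2=O_{\rm p}\{(p+a_n)\nu^2\}$.*

(ii) *If $\liminf T_n>1$, then $\|\hat\delta\|_1/\|\delta^*\|_1=O_{\rm p}(1/\log b_n)$.*

The transition occurs at $b_n\asymp(n\log n)^{1/2}$. Above it, the fitted means retain a vanishing fraction of the true differences. For example, take $\Sigma^*=I$, $p=\lfloor n^{3/5}\rfloor$ and $\delta^*=(1,\ldots,1)^{\rm T}$. All the hypotheses of Theorem 1 of Xu et al. (2015) hold, yet the global maximizer is inconsistent. Their theorem therefore cannot be strengthened from local to global maximizers.

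## 4. Implementation and tuning parameter selection

Inequality (5) leaves open the possibility of protecting the estimator with larger penalties. These also increase its bias, and the next theorem gives the best compromise.

**Theorem 4.** *Assume Conditions 1 and 2.*

(i) *Suppose that $\|\delta^*\|_\infty\geqslant1/\kappa$, $\max_{j\ne k}|\Omega^*_{jk}|\geqslant1/\kappa$ and $p/(n\log n)\to\infty$. There is a constant $c>0$ such that, with probability tending to 1, for all $\lambda_1,\lambda_2>0$ and every global maximizer,*
$${\rm err}(\hat\delta,\hat\Omega)\geqslant c\min(1,\,p^{1/2}n^{-3/4}).$$

(ii) *Suppose that Condition 3 holds, that $\lambda_1,\lambda_2\to0$ with $\min(\lambda_1,\lambda_2)\geqslant C_0\nu$, and that $\lambda_1\lambda_2n^{3/2}\geqslant Cp$ for a large enough constant $C$. Then the global maximizer has error $O_{\rm p}(\lambda_1+\lambda_2)$.*

For $n\log n\ll p\ll n^{3/2}$, setting both penalties equal to a large multiple of $p^{1/2}n^{-3/4}$ attains the lower bound. For models satisfying Conditions 1–3 and the two signal bounds in (i), consistent tuning therefore exists if and only if $p=o(n^{3/2})$. Part (i) holds simultaneously over tuning parameters, so it covers selection by BIC, by crossvalidation or by an oracle.

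These results do not show that the alternating algorithm of Xu et al. (2015), started sensibly, reaches a poor solution. They show that a higher value of the criterion can mean a worse estimator, so the criterion is an unsafe guide for choosing among solutions. Under Conditions 1–4, the constraint in Theorem 2(i) removes the problem. Side constraints play a similar role in Loh & Wainwright (2015).

## Appendix

### A·1. Preliminaries

Write
$$\gamma=p/n,\qquad\eta=2\lambda_1,\qquad\lambda=2\lambda_2,\qquad h=\max(1,n^{1/2}\lambda),\qquad\xi=\bar\theta-\theta^*,$$
where $\theta^*=\delta^*/2$. For a candidate $\theta$, put $e=\theta-\theta^*$ and $r=\bar\theta-\theta=\xi-e$. Positive constants $c,C$ may change from line to line. In the lemmas they depend only on $\kappa$ and $\alpha$.

The statistics $\bar x$, $\xi$ and $S$ are independent. The first two are Gaussian with covariance $\Sigma^*/n$, and $nS$ is Wishart with $n-2$ degrees of freedom. Under Condition 1, with probability tending to 1,
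$$\begin{gathered}\|S-\Sigma^*\|_\infty+\|\xi\|_\infty\leqslant C\nu,\qquad\|S\|\leqslant C(1+\gamma),\\ |\xi^{\rm T}\Omega^*\xi-\gamma|\leqslant\gamma p^{-1/4},\qquad\|\xi\|_4^4\leqslant C\gamma/n.\end{gathered}\tag{A1}$$
The first bound follows from Gaussian and Bernstein tail bounds and a union bound. The second holds because an $m\times p$ standard Gaussian matrix has norm above $m^{1/2}+p^{1/2}+t$ with probability at most $\exp(-t^2/2)$ (Davidson & Szarek, 2001). The last two follow from Chebyshev's inequality, since $n\xi^{\rm T}\Omega^*\xi\sim\chi_p^2$ and ${\rm cov}(\xi_j^4,\xi_k^4)\leqslant Cn^{-4}(\Sigma^*_{jk})^2$. From now on we work on the event (A1), which does not involve the tuning parameters, and take $n$ large.

For symmetric $T$, define
$$f_T(\Omega)={\rm tr}(T\Omega)-\log|\Omega|+\lambda\sum_{j\ne k}|\Omega_{jk}|,$$
so that $L(\theta,\Omega)=f_{S+rr^{\rm T}}(\Omega)+2\eta\|\theta\|_1$.

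Our lower bounds on $L$ use graphical lasso duality (Banerjee et al., 2008). Call $W$ *admissible* for $T$ if $W\succ0$, ${\rm diag}(W)={\rm diag}(T)$ and $\|W-T\|_\infty\leqslant\lambda$. Let $D(\Omega,W)={\rm tr}(W\Omega)-\log|W\Omega|-p\geqslant0$. Then
$$f_T(\Omega)=p+\log|W|+D(\Omega,W)+\sum_{j\ne k}\{\lambda|\Omega_{jk}|-(W-T)_{jk}\Omega_{jk}\},\tag{A2}$$
and every summand is nonnegative. Since $x-1-\log x\geqslant c\min\{(x-1)^2,|x-1|\}$,
$$\|W^{1/2}\Omega W^{1/2}-I\|_{\rm F}\leqslant C\{D(\Omega,W)^{1/2}+D(\Omega,W)\}.\tag{A3}$$

If an admissible matrix exists, then $f_T$ has compact sublevel sets and a unique minimizer $\Omega_T$. By stationarity, $W_T=\Omega_T^{-1}$ is admissible, and $(W_T-T)_{jk}=\lambda\,{\rm sign}\{(\Omega_T)_{jk}\}$ at nonzero off-diagonal entries. Hence $\min f_T=p+\log|W_T|$.

The matrix $(1-t)S+t\,{\rm diag}(S)$ is almost surely admissible for $S$ when $t>0$ is small. Since $L\geqslant f_S+2\eta\|\theta\|_1$, the function $L$ attains its minimum.

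Write $\Omega_0,W_0,g_0$ for the minimizer, its inverse and the minimum when $T=S$. Write $\Omega_1,W_1,g_1$ for the same quantities when $T=S+\xi\xi^{\rm T}$.

### A·2. The cost of the construction

**Lemma A1.** *Assume Condition 1, and let $\Omega$ have eigenvalues in $[1/(2\kappa),2\kappa]$. Let $s$ and $w$ be the first columns of $S$ and $\Omega$ without their first entries. For $M\geqslant1$, the point* (3) *satisfies*
$$\begin{aligned}L(\theta',\Omega')\leqslant{}&f_S(\Omega)+\log M^2+2\eta|\bar\theta_1-M|+2|s^{\rm T}w|\\&+C\{1+\|\bar\theta\|_2^2/M^2+(\lambda p^{1/2}+\|s\|_2)\|\bar\theta\|_2/M\},\end{aligned}\tag{A4}$$
*and $\|s\|_2^2\leqslant C(1+\gamma)$. If Condition 2 holds and $\gamma\geqslant1$, then*
$$L(\theta',\Omega')\leqslant f_S(\Omega)+\log M^2+2|s^{\rm T}w|+C(1+\eta M+\gamma h/M).\tag{A5}$$

*Proof.* We have $|\Omega|=|V|/(\Omega^{-1})_{11}\leqslant2\kappa|V|$. By (4), $\log|\Omega|-\log|\Omega'|\leqslant\log M^2+C$, and the lack-of-fit term is 1. Also,
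$${\rm tr}\{S(\Omega'-\Omega)\}=S_{11}\{(1+v^{\rm T}Vv)/M^2-\Omega_{11}\}-2s^{\rm T}Vv/M-2s^{\rm T}w.$$
The precision penalty increases by at most $2\lambda\|Vv\|_1/M\leqslant C\lambda p^{1/2}\|\bar\theta\|_2/M$. Adding these terms gives (A4).

Next, $\|s\|_2^2\leqslant(S^2)_{11}\leqslant\|S\|S_{11}\leqslant C(1+\gamma)$. For (A5), use $\|\bar\theta\|_2^2\leqslant C\gamma$, $|\bar\theta_1|\leqslant C$ and $\lambda p^{1/2}\leqslant h\gamma^{1/2}$. □

*Proof of Theorem* 1. Let ${\rm err}(\delta,\Omega)\leqslant c$ with $c$ small. Then Lemma A1 applies to $\Omega$. By (A1) and $\gamma\to\infty$,
$$L(\theta,\Omega)\geqslant f_S(\Omega)+r^{\rm T}\Omega r\geqslant f_S(\Omega)+(1-\epsilon/8)\gamma.$$

In (A5) take $M=Kh$, with the constant $K$ so large that $C\gamma h/M\leqslant\epsilon\gamma/8$. Since $\eta h\leqslant4\lambda_1(1+n^{1/2}\lambda_2)$, a large enough constant in (5) ensures that $C\eta M\leqslant\epsilon\gamma/8$. Moreover, (5) gives $\log h^2\leqslant(1-\epsilon/2)\gamma+C$, and $|s^{\rm T}w|\leqslant C\gamma^{1/2}$. Therefore
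$$L(\theta',\Omega')\leqslant f_S(\Omega)+(1-\epsilon/4)\gamma+o(\gamma)\leqslant L(\theta,\Omega)-\epsilon\gamma/16,$$
uniformly over the tuning parameters in (5). □

For Remark 1, the argument uses only nonnegativity of the penalties and upper bounds on their values at the new entries. A bounded mean penalty replaces $\eta M$ by a constant.

### A·3. Lower bounds on $L$

The next lemma is a version of the primal–dual witness argument of Ravikumar et al. (2011), with the slack made explicit.

**Lemma A2.** *Under Conditions 1 and 3, there is a constant $c>0$ with the following property. If $\lambda\leqslant c$ and $\|T-\Sigma^*\|_\infty\leqslant c\lambda$, then $\Omega_T$ is supported on $\mathcal E$, and*
$$\|\Omega_T-\Omega^*\|\leqslant C\lambda,\qquad\|(W_T-T)_{\mathcal E^{\rm c}}\|_\infty\leqslant(1-\alpha/2)\lambda.$$

*Proof.* For $t\in[0,1]$, consider the objective with input $\Sigma^*+t(T-\Sigma^*)$ and penalty $t\lambda$. Let $\Omega(t)$ minimize it over matrices supported on $\mathcal E$. The matrix $\Sigma^*+t\,{\rm diag}(T-\Sigma^*)$ is admissible, so these strictly convex objectives are uniformly coercive. Thus $\Omega(t)$ is unique and continuous in $t$, with $\Omega(0)=\Omega^*$.

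Put $\Delta=\Omega(t)-\Omega^*$. While $\|\Delta\|\leqslant1/(2\kappa)$,
$$\Omega(t)^{-1}-\Sigma^*=-\Sigma^*\Delta\Sigma^*+R,\qquad\|R\|_\infty\leqslant C\|\Delta\|^2.$$
By stationarity, the entries of the left side on $\mathcal E$ are at most $(1+c)\lambda$ in absolute value. The rows of $\Omega^*$ have bounded $l_1$ norms, so Condition 3 gives
$$\|\Delta\|\leqslant\kappa\|\Delta\|_\infty\leqslant C\|\Sigma^*\Delta\Sigma^*\|_\infty\leqslant C(\lambda+\|\Delta\|^2).$$
For small $\lambda$, continuity yields $\|\Delta\|\leqslant C\lambda$ for all $t$.

By Condition 3 again, the entries of $\Omega(1)^{-1}-T$ outside $\mathcal E$ are bounded in absolute value by
$$(1-\alpha)(1+c)\lambda+c\lambda+C\lambda^2\leqslant(1-\alpha/2)\lambda.$$
Hence $\Omega(1)$ satisfies the unrestricted optimality conditions. □

For the rest of this subsection, assume Conditions 1–3, $\lambda_1,\lambda_2\to0$ and $\min(\lambda_1,\lambda_2)\geqslant C_0\nu$. Then $h=n^{1/2}\lambda$, and Lemma A2 applies to both $\Omega_0$ and $\Omega_1$. Evaluating each objective at the minimizer of the other gives $\xi^{\rm T}\Omega_1\xi\leqslant g_1-g_0\leqslant\xi^{\rm T}\Omega_0\xi$, so
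$$g_1-g_0=\gamma\{1+O(\lambda+p^{-1/4})\}.\tag{A6}$$

**Lemma A3.** *Fix $\theta$ and put $m=\|e\|_\infty$.*

(i) *There are a vector $\zeta$ and a matrix $W\succ0$ such that, for all $\Omega\succ0$,*
$$L(\theta,\Omega)\geqslant g_1+2\eta\|\theta\|_1-\eta\|e\|_1+\log(1+c_1\|e\|_2^2)-C_1\|\zeta\|_2^2+D(\Omega,W).\tag{A7}$$
*Here $c_1,C_1$ are positive constants, $\zeta=0$ if $m\leqslant1$, and*
$$\|\zeta\|_2^2\leqslant C\gamma\min(1,m^2/h^2),\qquad\|W-\Sigma^*\|\leqslant C(\lambda+\|e\|_2^2+\|\zeta\|_2^2).\tag{A8}$$

(ii) *If $m\geqslant1$, then for all $\Omega\succ0$,*
$$L(\theta,\Omega)\geqslant g_0+\log m^2+c\gamma\min(1,h/m)-C.\tag{A9}$$

*Proof.* (i) Let $\tau=\alpha\lambda/(8m)$, with $\tau=\infty$ if $m=0$. Split $\xi=u+\zeta$, where $u_j=\xi_jI(|\xi_j|\leqslant\tau)$. If $m\leqslant1$, then $\zeta=0$ by (A1) and the choice of $C_0$. In general $\|\zeta\|_2^2\leqslant\min(\|\xi\|_2^2,\tau^{-2}\|\xi\|_4^4)$, which gives the first bound in (A8).

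Set $A=\zeta\zeta^{\rm T}+ue^{\rm T}+eu^{\rm T}$. Then
$$rr^{\rm T}-\xi\xi^{\rm T}=(\zeta-e)(\zeta-e)^{\rm T}-A,\qquad\|A\|_\infty\leqslant C\nu^2+\alpha\lambda/4\leqslant\alpha\lambda/2.$$
Define $W=W_1-A_{\mathcal E}+(\zeta-e)(\zeta-e)^{\rm T}$. Since $\|A_{\mathcal E}\|\leqslant\kappa\lambda$, this matrix is positive definite and satisfies the second bound in (A8). It is admissible for $S+rr^{\rm T}$ by Lemma A2, because
$$W-S-rr^{\rm T}=(W_1-S-\xi\xi^{\rm T})+A_{\mathcal E^{\rm c}}.$$

The inverses of the matrices on the segment from $W_1$ to $W_1-A_{\mathcal E}$ have bounded entries. Consequently
$$\log|W_1|-\log|W_1-A_{\mathcal E}|\leqslant C\|A_{\mathcal E}\|_1\leqslant C\|\zeta\|_2^2+C\nu\|e\|_1,$$
and $C\nu\leqslant\eta$ when $C_0$ is large. The rank-one term increases the log determinant by at least
$$\log(1+2c_1\|\zeta-e\|_2^2)\geqslant\log(1+c_1\|e\|_2^2)-2c_1\|\zeta\|_2^2.$$
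Now (A2) gives (A7).

(ii) Put $y=\Omega_0\xi$. Then $\|y\|_2^2\geqslant c\gamma$. Since $\Omega_0$ has bounded absolute row and column sums, $\|y\|_4^4\leqslant C\gamma/n$. By Hölder's inequality,
$$\|y\|_1\geqslant\|y\|_2^3/\|y\|_4^2\geqslant c\gamma n^{1/2}.$$

Let $t=c_2\min(1,h/m)$ for a small constant $c_2$, and now set
$$u=tn^{-1/2}{\rm sign}(y),\qquad A=ur^{\rm T}+ru^{\rm T}-uu^{\rm T},\qquad W=W_0+A_{\mathcal E}+(r-u)(r-u)^{\rm T}.$$
As $\|r\|_\infty\leqslant2m$, we have $\|A\|_\infty\leqslant5c_2\lambda\leqslant\alpha\lambda/2$. Thus $W\succ0$, and $W$ is admissible because $W-S-rr^{\rm T}=W_0-S-A_{\mathcal E^{\rm c}}$.

Since $\Omega_0$ is supported on $\mathcal E$,
$${\rm tr}(\Omega_0A_{\mathcal E})=2u^{\rm T}y-2u^{\rm T}\Omega_0e-u^{\rm T}\Omega_0u\geqslant ct\gamma-Cn^{-1/2}\|e\|_1-Ct^2\gamma.$$
Using $\|\xi\|_1\leqslant C\gamma n^{1/2}$, we also have
$$\|A_{\mathcal E}\|_{\rm F}^2\leqslant\lambda\|A_{\mathcal E}\|_1\leqslant C\lambda(t\gamma+n^{-1/2}\|e\|_1).$$
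For small $c_2$ and large $n$, a second-order expansion therefore gives
$$\log|W_0+A_{\mathcal E}|\geqslant\log|W_0|+ct\gamma-\eta\|e\|_1.$$
The rank-one term adds at least $\log m^2-C$, because $\|r-u\|_2\geqslant m/2$. Finally, $2\eta\|\theta\|_1-\eta\|e\|_1\geqslant-\eta\|\theta^*\|_1\geqslant-C$. Applying (A2) proves (A9). □

**Lemma A4.** *Let $J=\eta\|e\|_1+\log(1+c_1\|e\|_2^2)$. If $L(\theta,\Omega)\leqslant L(\theta^*,\Omega_1)$ and $2C_1\|\zeta\|_2^2\leqslant J$, then ${\rm err}(\delta,\Omega)\leqslant C(\eta+\lambda)$.*

*Proof.* For each $j$, $|\theta_j|-|\theta_j^*|\geqslant|e_j|-2\min(|e_j|,|\theta_j^*|)$. By Condition 2,
$$\|\theta\|_1-\|\theta^*\|_1\geqslant\|e\|_1-C\min(1,\|e\|_2).$$
Since $L(\theta^*,\Omega_1)=g_1+2\eta\|\theta^*\|_1$, (A7) implies that
$$J/2+D(\Omega,W)\leqslant C\eta\min(1,\|e\|_2).$$
As $\eta\to0$, this gives first $\|e\|_2\leqslant1$ and then $\|e\|_2\leqslant C\eta$. Hence $J$, $\|\zeta\|_2^2$ and $D(\Omega,W)$ are at most $C\eta^2$. The bound on $\|\Omega-\Omega^*\|$ follows from (A3) and (A8). □

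### A·4. Proof of Theorem 2

We first express the misclassification rate in terms of $\hat\beta=\hat\Omega\hat\theta$. Put
$$\hat t=\hat\beta^{\rm T}\theta^*/(\hat\beta^{\rm T}\Sigma^*\hat\beta)^{1/2},$$
with $\hat t=0$ if $\hat\beta=0$. When $\hat\beta\ne0$, we have $R_n=\{\Phi(z-\hat t)+\Phi(-z-\hat t)\}/2$, where $z$ is the standardized error in the intercept. Given $(\bar\theta,S)$, the variable $z$ is $N(0,1/n)$. Thus in all cases
$$R_n=\Phi(-\hat t)+O_{\rm p}(n^{-1/2}).\tag{A10}$$
The Cauchy–Schwarz and triangle inequalities in the $\Sigma^*$ inner product give
$$|\hat t-(\theta^{*\rm T}\Omega^*\theta^*)^{1/2}|\leqslant C\|\hat\beta-\Omega^*\theta^*\|_2.$$
So consistency implies that $R_n-R_{\rm OPT}\to0$ in probability.

Let $\ell=\log h^2$. Under Condition 4, $h^2\asymp\log n$ and $\ell+2\log\ell=p_0/n+O(1)$.

*Part* (i). The constraint is $\|r\|_\infty\leqslant1/2$. It is satisfied by $\theta^*$, and it implies $m\leqslant1$ and hence $\zeta=0$. Lemma A4 gives the error bound. It also gives $\|r\|_\infty\leqslant C\nu$, so the constraint is inactive.

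*Part* (ii). Here $\gamma\leqslant2\ell$. By (A6), the minimum of $L$ is at most $L(\theta^*,\Omega_1)=g_0+\gamma+o(1)$. Suppose that a minimizer has $x=m/h\geqslant1/\ell$. Then $m\geqslant1$, and (A9) gives
$$\ell+2\log x+c\gamma\min(1,1/x)\leqslant\gamma+C.\tag{A11}$$
If $\gamma\leqslant\ell/2$, this is impossible because the left side is at least $\ell-2\log\ell$.

If $\gamma>\ell/2$, the left side of (A11) is at least $\ell+2\log\ell-C$. For $x\leqslant1$ this follows from $c\ell/2\geqslant4\log\ell$. For $x>1$ it follows because $cy/2-2\log y$ is bounded below, where $y=\ell/x$. This contradicts $\gamma-\ell-2\log\ell\to-\infty$.

Hence $m<h/\ell$, and (A8) gives
$$\|\zeta\|_2^2\leqslant C\min(1/\ell,\ \ell\|e\|_2^2/h^2)=o(1)\min(1,\|e\|_2^2).$$
Lemma A4 now applies.

*Part* (iii). Here $\gamma\geqslant\ell\to\infty$ and $\eta h=O(n^{-1/2}\log n)$. Apply (A5) to $\Omega_0$ with
$$M=h\min[\gamma,\{\gamma/(\eta h)\}^{1/2}].$$
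We have $|s^{\rm T}w|\leqslant C$, since $w$ has at most $\kappa$ nonzero entries. Therefore
$$\min L\leqslant g_0+\ell+2\log\gamma+C+C(\gamma\eta h)^{1/2}.\tag{A12}$$

Let $e,r,m,\zeta$ refer to a global minimizer. By (A7), $\min L\geqslant g_1-C-C_1\|\zeta\|_2^2$. Combining this with (A6) and (A12),
$$C_1\|\zeta\|_2^2\geqslant\gamma\{1-O(\lambda+p^{-1/4})\}-\ell-2\log\gamma-C-C(\gamma\eta h)^{1/2}.$$
If $\gamma\leqslant2\ell$, the right side is at least $\gamma-\ell-2\log\ell-C$, which diverges. If $\gamma>2\ell$, it is at least $\gamma/3$. In both cases (A8) gives
$$m^2\geqslant ch^2/\ell,$$
which is the stated bound on $\|\hat\delta-\delta^*\|_\infty$.

It remains to show that $\hat t\to0$. The matrix $W=W_0+rr^{\rm T}$ is admissible for $S+rr^{\rm T}$. By (A2) and Lemma A2,
$$\min L\geqslant g_0+\log(1+r^{\rm T}\Omega_0r)+D(\hat\Omega,W)+\tfrac12\alpha\lambda\|\hat\Omega_{\mathcal E^{\rm c}}\|_1.$$
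The logarithm is at least $\log m^2-C\geqslant\ell-\log\gamma-C$. Comparison with (A12) shows that
$$D(\hat\Omega,W)+\lambda\|\hat\Omega_{\mathcal E^{\rm c}}\|_1\leqslant CB,\qquad B=1+\log\gamma+(\gamma\eta h)^{1/2}=o(\gamma^{1/2}).\tag{A13}$$
The matrix $\Omega_0-W^{-1}$ has rank at most one and lies between $0$ and $\Omega_0$, and $r^{\rm T}W^{-1}r\leqslant1$. It follows from (A3) that
$$\|\hat\Omega-\Omega_0\|_{\rm F}\leqslant CB,\qquad\|\hat\Omega\|\leqslant CB,\qquad r^{\rm T}\hat\Omega r\leqslant CB.\tag{A14}$$

We now treat the entries inside and outside $\mathcal E$ separately. Since $\|(\xi\xi^{\rm T})_{\mathcal E}\|_{\rm F}^2\leqslant\kappa\|\xi\|_4^4$, (A1), (A13) and (A14) give
$$|\xi^{\rm T}(\hat\Omega-\Omega_0)\xi|\leqslant CB(\gamma/n)^{1/2}+C\nu^2B/\lambda=o(\gamma).$$
Thus $\xi^{\rm T}\hat\Omega\xi=\gamma\{1+o(1)\}$. Only boundedly many pairs of $\mathcal E$ lie in rows where $\theta^*_j\ne0$, so
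$$|\theta^{*\rm T}\hat\Omega\xi|\leqslant C\nu(\|\hat\Omega\|+\|\hat\Omega_{\mathcal E^{\rm c}}\|_1)\leqslant CB.$$

Write $\hat\beta=\hat\Omega(\theta^*+\xi-r)$, and bound the terms containing $r$ by (A14) and the Cauchy–Schwarz inequality for $\hat\Omega$. This gives
$$|\theta^{*\rm T}\hat\beta|\leqslant CB,\qquad\xi^{\rm T}\hat\beta\geqslant\gamma\{1-o(1)\}-CB-C(\gamma B)^{1/2}\geqslant\gamma/2.$$
As $\|\xi\|_2\leqslant C\gamma^{1/2}$, we obtain $\|\hat\beta\|_2\geqslant c\gamma^{1/2}$. Hence $|\hat t|\leqslant CB/\gamma^{1/2}\to0$, and (A10) completes the proof. □

### A·5. Proof of Theorem 3

We first recover the Frobenius bound of Rothman et al. (2008) for $\Delta=\Omega_0-\Omega^*$. Since $\|S-\Sigma^*\|_\infty\leqslant\lambda$, stationarity gives $\|W_0-\Sigma^*\|_\infty\leqslant2\lambda$. It also gives $\Delta_{jk}(W_0-\Sigma^*)_{jk}\geqslant0$ whenever $\Omega^*_{jk}=0$.

Let $x_i$ be the eigenvalues of $\Sigma^*\Omega_0$, and let $y=\{\sum_i(x_i-1)^2\}^{1/2}$. Then $\|\Delta\|_{\rm F}\leqslant\kappa y$, and
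$$\frac{y^2}{1+y}\leqslant\sum_i\frac{(x_i-1)^2}{x_i}=-{\rm tr}\{\Delta(W_0-\Sigma^*)\}\leqslant2\kappa\lambda(p+a_n)^{1/2}y.$$
Thus $\|\Delta\|_{\rm F}\leqslant C(p+a_n)^{1/2}\nu\to0$.

At a global minimizer, (A2) with $W=W_0+rr^{\rm T}$ gives
$$\min L\geqslant g_0+\log(1+r^{\rm T}\Omega_0r)+D(\hat\Omega,W)+2\eta\|\hat\theta\|_1.\tag{A15}$$
Write $b=b_n$. We have $2\eta\|\theta^*\|_1=T_n\log b$, $\|\theta^*\|_1\asymp b$ and $\|\xi\|_2^2\leqslant C\gamma\to0$.

*Part* (i). Let $T_n\leqslant1-\epsilon$. Comparing (A15) with $L(\theta^*,\Omega_0)$ gives
$$\log(1+c\|r\|_2^2)+D(\hat\Omega,W)\leqslant C\gamma+\min\{(1-\epsilon)\log b,\ 2\eta b^{1/2}\|e\|_2\}.$$
The first term in the minimum yields $\|e\|_2^2\leqslant Cb^{1-\epsilon}$. Since $\eta\leqslant C\log b/b$, the second term is then $O(b^{-\epsilon/2}\log b)$. Therefore $\|r\|_2\to0$, and
$$c\|r\|_2^2+D(\hat\Omega,W)\leqslant C\gamma+2\eta b^{1/2}(\|r\|_2+C\gamma^{1/2}).$$
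It follows that $\|r\|_2^2+\|e\|_2^2+D(\hat\Omega,W)\leqslant C(\gamma+\eta^2b)\leqslant Cp\nu^2$. The bound for $\hat\Omega$ follows from (A3), from $\|W^{-1}-\Omega_0\|_{\rm F}\leqslant C\|r\|_2^2$, and from the bound on $\Delta$.

*Part* (ii). Apply (A4) to $\Omega_0$ with $M=b^{1/2}$. Here $\|\bar\theta\|_2\leqslant Cb^{1/2}$, $\|s\|_2\leqslant C$, $\lambda p^{1/2}\to0$ and $\eta b^{1/2}\to0$. Hence $\min L\leqslant g_0+\log b+C$, and (A15) gives
$$\log(1+c\|r\|_2^2)+2\eta\|\hat\theta\|_1\leqslant\log b+C.\tag{A16}$$
Since $\liminf T_n>1$, this implies $\|\hat\theta\|_1\leqslant(1-c)\|\theta^*\|_1$. The restriction of $e$ to the support of $\theta^*$ therefore has $l_1$ norm at least $cb$, so $\|r\|_2^2\geqslant cb$. Substituting this into (A16) gives $\eta\|\hat\theta\|_1\leqslant C$, whereas $2\eta\|\theta^*\|_1\geqslant\log b$. □

### A·6. Proof of Theorem 4

*Part* (i). Suppose that for some tuning parameters a global maximizer has error
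$$\rho\leqslant c_3\min(1,\gamma^{1/2}n^{-1/4}),$$
where $c_3$ is a small constant. Then $\hat\Omega$ has eigenvalues in $[1/(2\kappa),2\kappa]$, some $\hat\theta_j$ is nonzero, and some off-diagonal entry of $\hat\Omega$ is nonzero. Stationarity gives
$$\eta=|(\hat\Omega r)_j|,\qquad\hat\Omega^{-1}=S+rr^{\rm T}+\lambda Z,$$
where $|Z_{kl}|=1$ at the nonzero off-diagonal entries of $\hat\Omega$.

Put $F=\hat\Omega^{-1}-\Sigma^*-ee^{\rm T}$. Then $\|F\|\leqslant C\rho$, and (A1) gives $\|F-\lambda Z\|_\infty\leqslant C_2\nu$ for a constant $C_2$. Hence $\lambda\leqslant C(\rho+\nu)$, and $\log(1+n\lambda_2^2)=o(\gamma)$.

Suppose first that $\lambda\geqslant2C_2\nu$. Each nonzero off-diagonal entry in row $j$ of $\hat\Omega$ then corresponds to an entry of $F$ of size at least $C_2\nu$, so there are at most $C\rho^2/\nu^2$ such entries. Consequently
$$\eta\leqslant|(\hat\Omega\xi)_j|+C\rho\leqslant C\nu(1+\rho^2/\nu^2)^{1/2}+C\rho\leqslant C(\rho+\nu).$$
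It follows that $\eta h\leqslant Cn^{1/2}(\rho+\nu)^2\leqslant\{Cc_3^2+o(1)\}\gamma$.

If instead $\lambda<2C_2\nu$, then $\eta\leqslant\|\hat\Omega r\|_2\leqslant C\gamma^{1/2}$ and $\eta h\leqslant C(\gamma\log n)^{1/2}=o(\gamma)$.

In either case, (5) holds with $\epsilon=1/2$ once $c_3$ is small enough. Taking $c_3$ below the constant $c$ of Theorem 1 gives a contradiction.

*Part* (ii). By (A8), $\|\zeta\|_2^2\leqslant C\gamma m/h\leqslant C\gamma\|e\|_1/h$ for every $\theta$. The hypothesis makes $\eta h/\gamma=4\lambda_1\lambda_2n^{3/2}/p$ exceed a large constant. Thus $2C_1\|\zeta\|_2^2\leqslant\eta\|e\|_1$, and Lemma A4 applies to every global minimizer. □

## References

Banerjee, O., El Ghaoui, L. & d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* **9**, 485–516.

Cai, T. T. & Zhang, L. (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *J. R. Statist. Soc.* B **81**, 675–705.

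Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–66. Amsterdam: North-Holland.

Fan, J. & Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**, 2605–37.

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

Heinävaara, O., Leppä-aho, J., Corander, J. & Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Kiefer, J. & Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

Lee, W. & Liu, Y. (2012). Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. *J. Mult. Anal.* **111**, 241–55.

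Li, T., Qian, C., Levina, E. & Zhu, J. (2020). High-dimensional Gaussian graphical models on network-linked data. *J. Mach. Learn. Res.* **21**(74), 1–45.

Lin, J., Basu, S., Banerjee, M. & Michailidis, G. (2016). Penalized maximum likelihood estimation of multi-layered Gaussian graphical models. *J. Mach. Learn. Res.* **17**(146), 1–51.

Loh, P.-L. & Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559–616.

Meinshausen, N. (2008). A note on the lasso for Gaussian graphical model selection. *Statist. Prob. Lett.* **78**, 880–4.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.* **5**, 935–80.

Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

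Rothman, A. J., Levina, E. & Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *J. Comp. Graph. Statist.* **19**, 947–62.

Städler, N., Bühlmann, P. & van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test* **19**, 209–56.

Xu, P., Zhu, J., Zhu, L. & Li, Y. (2015). Covariance-enhanced discriminant analysis. *Biometrika* **102**, 33–45.

Yin, J. & Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Statist.* **5**, 2630–50.
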